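# Why Does the Relevance–Redundancy Law Hold? A Proof from Symmetry and Repeated Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevance–redundancy law of Anonymous (2026) gives the exact excess risk of linear attention on a prompt with correlated Gaussian features. Its proof rests on two Isserlis expansions, the larger of which has fifteen pairings. We prove the law without enumerating pairings. By symmetry, the one expectation that matters is known up to three constants. These are read off by taking the vectors to be independent or equal, which requires only chi-square moments. The proof covers every dimension, context length and noise level, and every positive semidefinite unit-diagonal kernel, including singular ones. It also gives the fourth-order statement for the re-optimised predictor.

## 1 Introduction

Correlation inside a prompt can raise or lower the risk of in-context regression. For one-step linear attention, Anonymous (2026, Theorem 1) showed that the change is exactly linear in three statistics: redundancy $\mathcal R$, relevance $\mathcal Q$ and a mediated term $\mathcal M$.

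The difficulty is that the query is correlated with the demonstrations, so it cannot be averaged out separately. The squared error therefore contains a sixth-order Gaussian moment,

$$F(r,s,t)=\mathbb E\big[(u_1^\top u_2)(u_1^\top u_3)(u_2^\top u_3)\big],$$

where $r,s,t$ are the pairwise correlations of three feature vectors. The original proof evaluates it by collecting fifteen pairings, each with its own product of correlations and its own power of the dimension. The outcome is much simpler than the calculation, which suggests a question:

> *Can the law be obtained without expanding this moment?*

It can. The function $F$ is a polynomial of degree at most three, and it is unchanged when the vectors are permuted or one of them is negated. This forces

$$\boxed{F(r,s,t)=c_0+c_1(r^2+s^2+t^2)+c_2\,rst.}\tag{1}$$

Three independent vectors then determine $c_0$, two equal vectors determine $c_1$, and three equal vectors determine $c_2$.

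**Contributions.** The theorem is due to Anonymous (2026). We simplify its proof in two ways.

1. **No enumeration.** A parity observation and three one-line evaluations replace the fifteen-pairing calculation.
2. **One moment instead of two.** The fourth-order moment, originally a separate Isserlis calculation, is the case $s=t=0$ of the same formula.

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 states the results. Appendices A and B contain the whole proof.

## 2 Related Work

**ICL theory.** Linear attention on independent regression prompts is analysed by Zhang et al. (2024) and Mahankali et al. (2024). The latter use parity and rotation arguments to identify the optimal predictor. Li et al. (2024) treat demonstrations that share a common correlation with the query. Guo et al. (2025) treat Gaussian perturbations of the query, using a fifteen-term Isserlis identity. Letey et al. (2026) compute the high-dimensional risk under weak sample correlations and identify three summaries equivalent to $(\mathcal R,\mathcal Q,\mathcal M)$. The closest work is Anonymous (2026, Appendices E and F), which contains the only earlier proof we know of the finite-dimensional law for arbitrary kernels. We keep its routine outer steps, namely expanding the squared error, summing over demonstrations and completing the square. We replace its moment calculations.

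**Wishart moments.** Up to scaling, $F$ is a third moment of a Wishart matrix, so its value is not new. Kuriki and Numata (2009, Theorem 1) express all such moments as sums over pairings weighted by their numbers of cycles. They also use a sign change to eliminate odd moments, and they recover chi-square moments by making all the vectors equal. We use that specialisation in the opposite direction, so that chi-square moments do the counting. Constraining a moment by invariance before computing it is also an established idea; see Hillier and Kan (2021) for Wishart matrices. Our proof invokes no result from these papers.

## 3 Setup

We use the model and notation of Anonymous (2026). Fix integers $d,\ell\ge1$ and a noise variance $\rho\ge0$, and put

$$\alpha=\frac{\ell}{d},\qquad e_1=1+\frac1d,\qquad e_3=1+\frac3d+\frac4{d^2},\qquad D=\alpha+\rho+e_1 .$$

**Structured prompts.** Let $C=\{1,\dots,\ell\}$ index the demonstrations and $q$ the query. Let $S=I+T$ be a positive semidefinite (PSD) matrix on $C\cup\{q\}$ with unit diagonal. The features $x_i\in\mathbb R^d$ are centred and jointly Gaussian, with

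$$\mathbb E[x_ix_j^\top]=S_{ij}I_d/d,\qquad i,j\in C\cup\{q\}.$$

The labels are $y_i=x_i^\top w+\epsilon_i$. The task $w\sim\mathcal N(0,I_d)$ and the noises $\epsilon_i\sim\mathcal N(0,\rho)$ are independent of each other and of the features.

**Three summaries.** From here on, all sums run over $C$. Define

$$\mathcal R=\frac1\ell\sum_{i\ne j}S_{ij}^2=\frac{\|T_{CC}\|_F^2}{\ell},\qquad 
\mathcal Q=\sum_iS_{iq}^2=\|T_{Cq}\|^2,\qquad 
\mathcal M=\sum_{i\ne j}S_{ij}S_{iq}S_{jq}=T_{Cq}^\top T_{CC}T_{Cq}.$$

**The predictor.** Reduced linear attention with step $\gamma$ predicts

$$\widehat y_q=\frac\gamma\alpha\sum_i(x_q^\top x_i)\,y_i .$$

Its risk $\mathcal L(\gamma;S)=\mathbb E(y_q-\widehat y_q)^2$ is a quadratic in $\gamma$. Write $b$ for its leading coefficient, $\gamma^\star$ for its minimiser and $\mathcal L^\star(S)$ for its minimum. Let $\gamma_0$ be the minimiser at $S=I$. The deployed risk is $\mathcal L(S)=\mathcal L(\gamma_0;S)$, and the baseline is $\mathcal L_{\rm iid}=\mathcal L^\star_{\rm iid}=\mathcal L(\gamma_0;I)$. These are the objects in the original theorem.

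## 4 The Relevance–Redundancy Law

**Lemma 1 (Three-vector identity).** *Let $u_1,u_2,u_3$ be jointly Gaussian, each with law $\mathcal N(0,I_d/d)$. Suppose that $\mathbb E[u_1u_2^\top]$, $\mathbb E[u_1u_3^\top]$ and $\mathbb E[u_2u_3^\top]$ equal $rI_d/d$, $sI_d/d$ and $tI_d/d$. The joint law may be singular. Then*

$$F(r,s,t):=\mathbb E\big[(u_1^\top u_2)(u_1^\top u_3)(u_2^\top u_3)\big]=\frac1{d^2}+\frac{e_1}{d}(r^2+s^2+t^2)+e_3\,rst,\tag{2}$$

*and*

$$\mathbb E(u_1^\top u_2)^2=d\,F(r,0,0).\tag{3}$$

Appendix A proves this from two textbook facts.

- A centred Gaussian vector with covariance $\Sigma$, singular or not, has moment generating function $\exp(\theta^\top\Sigma\theta/2)$.
- The first three moments of $\chi^2_d$ are $d$, $d(d+2)$ and $d(d+2)(d+4)$.

**Theorem 1 (Relevance–redundancy law; Anonymous, 2026).** *For all $d,\ell\ge1$, $\rho\ge0$ and every PSD unit-diagonal $S$,*

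$$\mathcal L(S)-\mathcal L_{\rm iid}=\frac{\alpha e_1\mathcal R-\big((1+\rho)e_1-\frac2{d^2}\big)\mathcal Q+e_3\mathcal M}{(\alpha+\rho+e_1)^2}.\tag{4}$$

*As $d\to\infty$ at fixed $\alpha$ and $\rho$, the coefficients converge to those of*

$$\frac{\alpha\mathcal R-(1+\rho)\mathcal Q+\mathcal M}{(\alpha+1+\rho)^2}.$$

*If the step is re-optimised for $S$, then*

$$\mathcal L^\star(S)-\mathcal L^\star_{\rm iid}=\mathcal L(S)-\mathcal L_{\rm iid}-b(\gamma^\star-\gamma_0)^2,\qquad \gamma^\star-\gamma_0=O(\|T\|^2).\tag{5}$$

*In particular, (4) holds for the re-optimised predictor up to $O(\|T\|^4)$ as the operator norm $\|T\|$ tends to zero.*

Appendix B obtains the theorem by summing Lemma 1 over the triples $(x_i,x_j,x_q)$.

**Reading the proof.** Equation (1) explains why three statistics suffice before any constant is computed. Sign symmetry allows a correlation to appear only as a square or as one side of a triangle. Squares within the context sum to $\ell\mathcal R$, and squares involving the query sum to $\mathcal Q$. Every triple in the risk contains the query, so the triangles sum to $\mathcal M$.

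## 5 Discussion

The form of the law comes from degree and symmetry. Its finite-dimensional corrections $e_1$ and $e_3$ come from the moments of the length of a single Gaussian vector. Treating these two questions separately removes the need to track pairings or coordinate indices.

**Scope.** We prove the original Theorem 1 under its original assumptions, for the scalar-step predictor in which it is stated. Along the way, (6)–(8) reprove the exact risk formula of Anonymous (2026, Proposition 1). We do not revisit that paper's graph results or experiments.

## A Proof of Lemma 1

**The form.** The degree-six part of $\exp(\theta^\top\Sigma\theta/2)$ is $(\theta^\top\Sigma\theta)^3/48$, so sixth moments of a centred Gaussian vector are cubic polynomials in its covariance entries. Hence $F$ is given by one polynomial of degree at most three on all admissible $(r,s,t)$, including the singular ones. The admissible set contains a neighbourhood of the origin, so every symmetry of $F$ is a symmetry of this polynomial.

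Negating any one vector leaves the product in (2) unchanged and negates the two correlations involving that vector. A monomial $r^is^jt^k$ can therefore occur only if $i,j,k$ have the same parity. In degree at most three, this leaves $1,r^2,s^2,t^2$ and $rst$. Permuting the vectors shows that the three squares have the same coefficient. This proves (1).

**The constants.** If $u_3$ is independent of $(u_1,u_2)$, averaging over it turns $(u_1^\top u_3)(u_2^\top u_3)$ into $u_1^\top u_2/d$. This proves (3). Now evaluate (1) in three cases, using (3) in the first two and $d\|u_1\|^2\sim\chi_d^2$ in all three:

$$
\begin{aligned}
&\text{all independent:}& c_0&=F(0,0,0)=\frac{\mathbb E\|u_1\|^2}{d^2}=\frac1{d^2},\\
&u_1=u_2,\ u_3\text{ independent:}& c_0+c_1&=F(1,0,0)=\frac{\mathbb E\|u_1\|^4}{d}=\frac{d+2}{d^2},\\
&u_1=u_2=u_3\text{:}& c_0+3c_1+c_2&=F(1,1,1)=\mathbb E\|u_1\|^6=\frac{(d+2)(d+4)}{d^2}.
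\end{aligned}
$$

Subtracting gives $c_1=(d+1)/d^2=e_1/d$ and $c_2=(d^2+3d+4)/d^2=e_3$. ∎

## B Proof of Theorem 1

**The risk.** Put $h=\gamma/\alpha$ and $v=\sum_i(x_q^\top x_i)x_i$. Then

$$y_q-\widehat y_q=(x_q-hv)^\top w+\epsilon_q-h\sum_i(x_q^\top x_i)\epsilon_i .$$

Let $U=\mathbb E[x_q^\top v]=\sum_i\mathbb E(x_q^\top x_i)^2$ and $V=\mathbb E\|v\|^2+\rho U$. Squaring and averaging, first over the task and the noise, gives

$$\mathcal L(\gamma;S)=\mathbb E\|x_q-hv\|^2+\rho+\rho h^2U=1+\rho-2hU+h^2V.\tag{6}$$

Lemma 1 applies to every triple $(x_i,x_j,x_q)$, including those with $i=j$. Since $S_{ii}=1$, we have $\sum_{i,j}S_{ij}^2=\ell(1+\mathcal R)$ and $\sum_{i,j}S_{ij}S_{iq}S_{jq}=\mathcal Q+\mathcal M$. Therefore

$$U=d\sum_iF(S_{iq},0,0)=\alpha+e_1\mathcal Q,\tag{7}$$

$$V=\sum_{i,j}F(S_{ij},S_{iq},S_{jq})+\rho U=\alpha^2+\alpha e_1(1+\mathcal R+2\mathcal Q)+e_3(\mathcal Q+\mathcal M)+\rho U.\tag{8}$$

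**The deployed predictor.** At $S=I$ we have $U=\alpha$ and $V=\alpha D$. The best $h$ there is $1/D$, so $\gamma_0=\alpha/D$. Writing $\Delta$ for the change from $I$ to $S$, equations (6)–(8) give

$$D^2\big(\mathcal L(S)-\mathcal L_{\rm iid}\big)=\Delta V-2D\,\Delta U=\alpha e_1\mathcal R-(\rho e_1+2e_1^2-e_3)\mathcal Q+e_3\mathcal M .$$

Since $2e_1^2-e_3=e_1-2/d^2$, this is (4). The limit follows from $e_1,e_3\to1$.

**The re-optimised predictor.** Because $\mathcal Q+\mathcal M=T_{Cq}^\top S_{CC}T_{Cq}\ge0$, equation (8) gives $V\ge\alpha D$. Thus $b=V/\alpha^2>0$, and completing the square gives

$$\mathcal L(S)=\mathcal L^\star(S)+b(\gamma^\star-\gamma_0)^2,$$

which is the identity in (5). Finally, $\mathcal R,\mathcal Q\le\|T\|^2$ and $|\mathcal M|\le\|T\|^3$. Hence $\Delta U$ and $\Delta V$ are $O(\|T\|^2)$, $b=O(1)$, and

$$\gamma^\star-\gamma_0=\frac{\alpha U}{V}-\frac\alpha D=\frac{\alpha\,(D\,\Delta U-\Delta V)}{DV}=O(\|T\|^2).$$

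The correction $b(\gamma^\star-\gamma_0)^2$ is therefore $O(\|T\|^4)$. Since $1\le e_1\le2$ and $1\le e_3\le8$, the implied constants for $\|T\|\le1$ depend only on $\alpha$ and $\rho$. ∎
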